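# ON RELAXATION PARAMETERS LARGER THAN TWO FOR COMMON ZEROS OF MONOTONE OPERATORS AND THE CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*Nandal and Chugh proved strong convergence of a Halpern type iteration with $m$ relaxed resolvents in a Hilbert space, for relaxation parameters in a compact part of $(0,2)$. We allow steps with larger parameters, provided that each is surrounded by $N$ unrelaxed cycles and the resolvent parameters are frozen in the $N$ cycles leading to it. We determine, up to absolute constants, the largest excess over $2$ for which convergence is guaranteed. It is $\min\{N/m,(N/m)^p\}$, where $p=1/4$ for $m\ge2$ maximal monotone operators, $p=1/2$ for $m\ge3$ convex sets, and $p=1$ for two convex sets or $m\geq2$ affine subspaces. The examples showing optimality are finite dimensional and have unbounded iterates for every vanishing sequence of anchor weights.*

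Keywords: Monotone operator, over-relaxation, long step, Halpern iteration, convex feasibility problem.

MSC2010: 47H05, 47H09, 47J25, 90C25.

## 1. Introduction

Over-relaxation is a classical device in projection and proximal methods. A relaxed resolvent is nonexpansive when its parameter lies in $[0,2]$, and most convergence theorems are confined to this interval. This paper studies how far one can go beyond it.

Let $A_1,\dots,A_m$ be maximal monotone operators on a real Hilbert space $H$ with $S:=\bigcap_{i=1}^m A_i^{-1}0\neq\emptyset$, and let $x_0,u\in H$. Kim and Tuyen [8] considered the following variant of Halpern's method [7]:

$$\begin{cases} y_n^0=x_n,\\ y_n^i=(1-\beta_{i,n})y_n^{i-1}+\beta_{i,n}J^{A_i}_{r_{i,n}}y_n^{i-1},\quad i=1,\dots,m,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n^m,\quad n\ge0.\end{cases}\tag{1}$$

They took $\beta_{i,n}\in(0,1)$ and parameters of bounded variation. Nandal and Chugh [10, Theorem 3.2] showed that $x_n\to P_Su$ if, for some $\varepsilon>0$, one has $r_{i,n}\ge\varepsilon$, $\varepsilon\le\beta_{i,n}\le2-\varepsilon$ and

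(C1) $\{\alpha_n\}\subset(0,1)$, $\ \lim_{n\to\infty}\alpha_n=0$, $\ \sum_{n=0}^\infty\alpha_n=\infty$.

By taking normal cones, they obtained the same range for the convex feasibility problem [10, Theorem 4.1].

A constant relaxation parameter cannot exceed $2$. But once bounded variation has been removed, the parameters can jump, and two questions arise.

(a) How large can occasional relaxation parameters be, in terms of their spacing and the number of operators?

(b) Is the answer the same for monotone operators and for the feasibility problem?

Parameters above $2$ are known in other settings. Combettes and Madariaga [5] allow random ones, under a condition in expectation. Grimmer [6] and Altschuler and Parrilo [1] use deterministic long steps in gradient descent. Such steps were carried over to the relaxed proximal point algorithm for one convex function in [12], and to the proximal gradient method in [4]. To our knowledge, the literature does not answer (a) or (b).

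Number the steps of (1) in the order of execution, $k=mn+i$, and write $\beta_k=\beta_{i,n}$, $r_k=r_{i,n}$, $J_k=J^{A_i}_{r_{i,n}}$. Let $b\ge2$ and let $N\ge1$ be an integer. We call the parameters *$(b,N)$-admissible* if (C1) holds and, for some $\varepsilon\in(0,1)$,

(C2) $r_k\ge\varepsilon$ and $\varepsilon\le\beta_k\le b$ for all $k$;

(C3) whenever $\beta_k>2-\varepsilon$ (a *long step*), we have $\beta_l=1$ for $0<|l-k|\le mN$, and each operator keeps the same resolvent parameter during the steps $k-mN\le l\le k$.

The parameters of [10] are those with no long steps. Let $B_{\rm mon}(m,N)$ be the supremum of all $b$ such that $x_n\to P_Su$ for all $(b,N)$-admissible parameters and all $H,A_i,x_0,u$ as above. Define $B_{\rm cvx}(m,N)$ and $B_{\rm aff}(m,N)$ in the same way, allowing only normal cones of closed convex sets and of closed affine subspaces, respectively. Throughout, we put

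$$\tau=N/m.$$

We prove that, up to absolute constants,

$$B_{\rm mon}-2\asymp\min\{\tau,\tau^{1/4}\}\ \ (m\ge2),\qquad B_{\rm cvx}-2\asymp\min\{\tau,\tau^{1/2}\}\ \ (m\ge3),\qquad B_{\rm aff}-2\asymp\tau\ \ (m\ge2).$$

Two convex sets behave like affine subspaces, and $B_{\rm mon}(1,N)=1+\sqrt{N+1}$. This answers (a) for admissible parameters, and answers (b) negatively. In Section 4 we give a further obstruction for three or more sets, which concerns the relaxation of one set and involves no spacing assumption.

## 2. Preliminaries

We use the following facts from [3]. A mapping $J\colon H\to H$ is firmly nonexpansive if

$$\|Jx-Jy\|^2+\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2,\quad x,y\in H.$$

This holds if and only if $2J-I$ is nonexpansive, and if and only if $J$ is the resolvent $J^A_1$ of a maximal monotone operator $A$, where $J^A_r=(I+rA)^{-1}$. The graph of such an operator is sequentially closed in the weak $\times$ strong topology. All resolvents of the normal cone of a nonempty closed convex set $C$ equal the metric projection $P_C$, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$.

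A complex Hilbert space with inner product $(\cdot,\cdot)$ is regarded as a real one with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$. The imaginary unit is written $\mathrm i$.

**Lemma 2.1** ([13]). *Let $a_j\ge0$ and $a_{j+1}\le(1-\gamma_j)a_j+\gamma_j\sigma_j$, where $\gamma_j\in(0,1)$, $\sum\gamma_j=\infty$ and $\limsup\sigma_j\le0$. Then $a_j\to0$.*

The next lemma is related to the residual estimates for cyclic projections of Badea and Seifert [2] and of Reich and Zalas [11]. We need a bound in terms of the preceding residuals, with its dependence on $m$.

**Lemma 2.2.** *Let $J_1,\dots,J_m$ be firmly nonexpansive and $p_0\in H$. Put $p_n^0=p_n$, $p_n^i=J_ip_n^{i-1}$, $p_{n+1}=p_n^m$ and*

$$v_n^i=p_n^{i-1}-p_n^i,\qquad D_n=\sum_{i=1}^m\|v_n^i\|^2,\qquad D=\sum_{n=0}^{N-1}D_n.$$

*Then $\|v_N^1\|^2\le\kappa D$, where one may take*

(i) *$\kappa=1/N$ if $m=1$;*

(ii) *$\kappa=10/\min\{\tau,\sqrt\tau\}$ if $m\ge2$;*

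(iii) *$\kappa=24/\tau$ if $m\ge2$ and the $J_i$ are metric projections.*

*Proof.* Let $\delta_n=\|p_n-p_{n+1}\|$, so that $\delta_n^2\le mD_n$. Adding the $m$ inequalities of firm nonexpansiveness gives

$$V_n:=\sum_{i=1}^m\|v_n^i-v_{n-1}^i\|^2\le\delta_{n-1}^2-\delta_n^2,\quad n\ge1.\tag{2}$$

Thus $\{\delta_n\}$ is nonincreasing, which proves (i).

Let $m\geq2$ and let $L$ be an integer with $1\le L\le\lceil N/2\rceil$, so that $N-L+1\ge N/2$. Some $n\in[N-L,N-1]$ satisfies $\|v_n^1\|^2\le D/L$. By (2) and the Cauchy–Schwarz inequality, $\|v_N^1-v_n^1\|\le\sqrt L\,\delta_n$. Hence

$$\|v_N^1\|\le\sqrt{D/L}+\sqrt L\,\delta_{N-L}.\tag{3}$$

Also, $\delta_{N-L}^2\le mD/(N-L+1)\le2D/\tau$. With $L=\lceil\sqrt{\tau/2}\,\rceil$, we get

$$\|v_N^1\|^2\le2D(1/L+2L/\tau)\le(4\sqrt2\,\tau^{-1/2}+4\tau^{-1})D.$$

This proves (ii), and also (iii) for $\tau\le1$.

For projections, we have $\langle v_n^i,p_{n-1}^i-p_n^i\rangle\le0$ for $n\ge1$. Moreover, for each $i$,

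$$\sum_{j=1}^m v_n^j=p_n-p_{n+1}=(p_{n-1}^i-p_n^i)+\sum_{j>i}(v_n^j-v_{n-1}^j).$$

Taking the inner product with $v_n^i$ and summing over $i$, we obtain

$$\delta_n^2\le\sum_{i<j}\langle v_n^i,v_n^j-v_{n-1}^j\rangle\le\frac m{\sqrt2}\sqrt{D_nV_n}.$$

Put $\Sigma=\sum_{n=0}^{N-1}(2n+1)\delta_n^2$. Summation by parts in (2) gives $\sum_{n=1}^{N-1}n^2V_n\le\Sigma$. Therefore

$$\Sigma\le mD+\sqrt2\,m\sqrt{D\Sigma}\le mD+m^2D+\Sigma/2,$$

so $\Sigma\le3m^2D$. It follows that $\delta_{N-L}^2\le\Sigma/(N-L+1)^2\le12D/\tau^2$. For $\tau\ge1$, take $L=\lceil\tau/2\rceil\le\tau$ in (3). Then $\|v_N^1\|^2\le(\sqrt2+\sqrt{12})^2D/\tau\le24D/\tau$. □

The circulant vectors in the following proof are familiar from the study of Bargmann invariants; see [9].

**Lemma 2.3.** *Let $R$ be a unitary operator on a finite dimensional complex Hilbert space $E$, whose eigenvalues have arguments in $[-\xi,\xi]$, where $\xi\le\pi$. Let $q\ge3$ and $\rho=\exp(-\xi\tan(\pi/q))$. Then there are a finite dimensional complex Hilbert space $F\supset E$ and subspaces $F_1,\dots,F_q$ of $F$ such that $F_q=E$ and*

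$$P_{F_q}\cdots P_{F_1}x=\rho Rx,\quad x\in E.$$

*Proof.* By taking orthogonal sums, we may assume that $\dim E=1$ and $R=e^{\mathrm i\phi}$. Put $\omega=e^{2\pi\mathrm i/q}$ and $\zeta=\rho^{1/q}e^{\mathrm i\phi/q}$. We have

$$|\zeta|\cos\frac{\pi-|\phi|}q\le\rho^{1/q}\Big(1+\frac{|\phi|}q\tan\frac\pi q\Big)\cos\frac\pi q\le\cos\frac\pi q.$$

So $\zeta$ lies in the triangle with vertices $0,1,\omega$ or in its conjugate. Hence it is a convex combination $\sum_{l=0}^{q-1}\lambda_l\omega^l$.

The unit vectors $\psi_k=(\sqrt{\lambda_l}\,\omega^{-kl})_l\in\mathbb C^q$ satisfy $(\psi_{k-1},\psi_k)=\zeta$ and $\psi_q=\psi_0$. Identify $E$ with $\mathbb C\psi_0$ and put $F_k=\mathbb C\psi_k$. The product of the projections maps $\psi_0$ to $\zeta^q\psi_0=\rho e^{\mathrm i\phi}\psi_0$. □

A *string* is a finite set of consecutive steps. To run it without the anchor means to apply successively $w\mapsto w-\beta_kv_k$, where $v_k=w-J_kw$ is the *residual* of step $k$. For $\theta>0$, the string is *$\theta$-dissipative* if every such run, from any starting point, satisfies

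$$\sum\beta_k(2-\beta_k)\|v_k\|^2\ge\theta\sum\|v_k\|^2.\tag{4}$$

A concatenation of $\theta$-dissipative strings is $\theta$-dissipative.

**Lemma 2.4.** *Assume* (C1) *and* (C2). *If the steps, from some index on, can be divided into $\theta$-dissipative strings of bounded length, then $x_n\to P_Su$.*

*Proof.* After a translation, $P_Su=0$. Put $a_k=\alpha_n$ if $k=m(n+1)$, and $a_k=0$ otherwise. Then $x_n=w_{mn}$, where $w_0=x_0$ and

$$v_k=w_{k-1}-J_kw_{k-1},\qquad w_k'=w_{k-1}-\beta_kv_k,\qquad w_k=w_k'+a_k(u-w_k').$$

Since $J_k0=0$, we have $\langle w_{k-1},v_k\rangle\ge\|v_k\|^2$. Thus

$$\|w_k\|^2\le\|w_{k-1}\|^2-\beta_k(2-\beta_k)\|v_k\|^2+2a_k\langle u-w_k',w_k'\rangle+a_k^2\|u-w_k'\|^2.\tag{5}$$

By merging strings, we may assume that each has at least $m$ steps. Let $z_j$ be the point at which the $j$-th string starts, and let $d_j=\|u\|+\|z_j\|$. Let $\gamma_j$ and $\Delta_j$ be the sums of $a_k$ and of $\|v_k\|^2$ over this string. Then $\gamma_j>0$, $\gamma_j\to0$ and $\sum\gamma_j=\infty$. The implied constants below do not depend on $j$.

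Each relaxed resolvent fixes $0$ and is $(1+b)$-Lipschitz. So the points $w_k,w_k'$ of the $j$-th string have norm $O(d_j)$, and lie within $O(\sqrt{\Delta_j}+\gamma_jd_j)$ of $z_j$. For the same reason, $v_k$ differs by $O(\gamma_jd_j)$ from the corresponding residual in the run from $z_j$ without the anchor. Consequently, (4) holds for the actual residuals up to an error

$$O\big(\gamma_jd_j\sqrt{\Delta_j}+\gamma_j^2d_j^2\big).$$

Replacing $w_k'$ by $z_j$ in the inner product in (5) causes an error of the same order. Summing (5) and using Young's inequality, we find a constant $c$ such that

$$\|z_{j+1}\|^2\le\|z_j\|^2-\frac\theta2\Delta_j+2\gamma_j\langle u-z_j,z_j\rangle+c\gamma_j^2(\|u\|^2+\|z_j\|^2).\tag{6}$$

For large $j$, we have $\gamma_j<1$ and $c\gamma_j\le1$, so that

$$\|z_{j+1}\|^2\le(1-\gamma_j)\|z_j\|^2+\gamma_j\sigma_j,\qquad\sigma_j=2\langle u,z_j\rangle+c\gamma_j\|u\|^2-\frac{\theta\Delta_j}{2\gamma_j}.$$

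As $\sigma_j\le3\|u\|^2+\frac12\|z_j\|^2$, the sequence $\{z_j\}$ is bounded.

Next, we show that $\limsup\sigma_j\le0$. Otherwise, along a subsequence, $\sigma_j\ge\sigma>0$ and $z_j\rightharpoonup z$. Along it, $\Delta_j=O(\gamma_j)\to0$. For each $i$, the $j$-th string contains a step $k$ with $v_k/r_k\in A_i(J_kw_{k-1})$. Here $v_k/r_k\to0$ and $J_kw_{k-1}\rightharpoonup z$, so $z\in S$. Since $P_Su=0$, this gives $\langle u,z\rangle\le0$, contradicting $\sigma_j\geq\sigma$.

By Lemma 2.1, $z_j\to0$. Then $\Delta_j\to0$ by (6), and so $w_k\to0$. □

## 3. Main results

**Theorem 3.1.** *Let $A_1,\dots,A_m$ be maximal monotone operators on $H$ with $S\ne\emptyset$, and let the parameters be $(b,N)$-admissible. The sequence defined by* (1) *converges strongly to $P_Su$ in each of the following cases:*

(i) *$m=1$ and $b(b-2)<N$;*

(ii) *$m\ge2$ and $10\,b(b-2)<\min\{\tau,\sqrt\tau\}$;*

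(iii) *$m\ge2$, the $A_i$ are normal cones of closed convex sets, and $24\,b(b-2)<\tau$;*

(iv) *$m\ge2$, the $A_i$ are normal cones of closed affine subspaces, and $b\le\tau/144$;*

(v) *$m=2$, the $A_i$ are normal cones of closed convex sets, and $b\le N-1$.*

*Proof.* A single step that is not long is $\varepsilon$-dissipative. Two long steps are more than $mN$ apart. So, after discarding finitely many steps, we can enclose the long steps $k$ in the pairwise disjoint strings specified below.

In each string, the long step has a parameter $\beta\in(1,b]$, and all other parameters equal $1$. Run the string without the anchor. Let $e$ be the residual of the long step, let $D$ be the sum of the squared residuals preceding it, and let $\Gamma$ be the left side of (4). Since

$$\sum\|v_l\|^2=\Gamma+(\beta-1)^2\|e\|^2,$$

Lemma 2.4 applies once we show that $\Gamma\ge c\|e\|^2$ with a fixed $c>0$. Relabel the operators cyclically so that the long step uses $A_1$.

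*Case 1: conditions* (i)–(iii). Take the string $[k-mN,k]$. By (C3) and Lemma 2.2,

$$\Gamma=D-\beta(\beta-2)\|e\|^2\ge\big(\kappa^{-1}-b(b-2)\big)\|e\|^2,$$

and the coefficient is positive.

*Case 2: condition* (iv). Put $N'=\lfloor N/2\rfloor\ge N/3$ and take the string $[k-mN',k+mN']$. With $\kappa=24m/N'$ and $\lambda=\beta-1$, we have $\lambda\kappa\le1/2$ and $\|e\|^2\le\kappa D$.

After a translation, the resolvents are linear orthogonal projections $P_1,\dots,P_m$. Put $Q=I-P_1$. The long step maps $y+e$ to $y-\lambda e$, where $P_1y=y$ and $Qe=e$. The remaining steps apply $\Psi=(P_1P_m\cdots P_2)^{N'}$. Their squared residuals add up to $\|y-\lambda e\|^2-\|\Psi(y-\lambda e)\|^2$. With $\nu=(\|y\|^2-\|\Psi y\|^2)^{1/2}$, it follows that

$$\Gamma=D+\|e\|^2+\nu^2+2\lambda\langle\Psi y,\Psi e\rangle-\lambda^2\|\Psi e\|^2.$$

As in [11], we pass to the adjoint $\Psi^*=(P_2\cdots P_mP_1)^{N'}$. Lemma 2.2 gives

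$$\|Q\Psi^*x\|^2\le\kappa(\|x\|^2-\|\Psi^*x\|^2),\quad x\in H.\tag{7}$$

Thus $\|\Psi Q\|^2\le\kappa$, and $\|\Psi e\|^2\le\kappa^2D$. Also,

$$2\|\Psi y\|^2=2\langle y,\Psi^*\Psi y\rangle\le\|y\|^2+\|\Psi^*\Psi y\|^2.$$

So (7) with $x=\Psi y$ yields $\|Q\Psi^*\Psi y\|^2\le\kappa\nu^2$, and hence $|\langle\Psi y,\Psi e\rangle|\le\kappa\nu\sqrt D$. Therefore

$$\Gamma\ge\|e\|^2+D+\nu^2-\nu\sqrt D-D/4\ge\|e\|^2.$$

*Case 3: condition* (v). Put $q=2N-1$ and take the string $[k-q,k+1]$. Let $y_0$ be the starting point, and let $y_1,\dots,y_{q+1}$ be its unrelaxed alternating projections. Put $v_l=y_{l-1}-y_l$, so that $e=v_{q+1}$.

By nonexpansiveness, $\|y_{l-1}-y_{l+1}\|$ is nonincreasing in $l$. Its last value is $\delta=\|v_q+e\|$. For $2\le l\le q$, the point $y_{l-1}$ belongs to the set onto which $y_l$ is projected, so $\|v_l\|^2\ge\|v_{l+1}\|^2+\delta^2$. Hence

$$D\ge\tfrac12q(q-1)\delta^2\ge b^2\delta^2.$$

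The step after the long one projects $y_q-\beta e$ onto the set used for $y_q$. Every point $y$ of this set satisfies $\langle v_q,y_q-y\rangle\ge0$, and so

$$\|y_q-\beta e-y\|^2\ge2\beta\langle v_q,y_q-\beta e-y\rangle-\beta^2\|v_q\|^2\ge\beta^2(\|e\|^2-\delta^2).$$

Thus $\Gamma\ge D+2\beta\|e\|^2-\beta^2\delta^2\ge2\|e\|^2$. □

We now show that none of these conditions can be improved in order of magnitude. Put $M=N+1$ and consider

$$r_{i,n}=1,\qquad\beta_{i,n}=\begin{cases}b,& i=1\text{ and }M\text{ divides }n,\\1,&\text{otherwise.}\end{cases}\tag{8}$$

Under (C1), these parameters are $(b,N)$-admissible. In the main examples, the later operators move the iterate around an almost closed loop, so that it is far from the zeros of $A_1$ only near the time of a long step.

**Theorem 3.2.** *In each of the following cases, there are a finite dimensional space $H$, operators of the stated type with $0\in S$, and $x_0\in H$, such that the sequence defined by* (1) *and* (8) *with $u=0$ is unbounded for every $\{\alpha_n\}\subset[0,1)$ with $\alpha_n\to0$:*

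(i) *$m=1$ and $b(b-2)>N$, with a linear monotone operator;*

(ii) *$m\ge4$ and $b>1+e^{44\tau}$, with normal cones of linear subspaces;*

(iii) *$N\ge m\ge2$ and $b\ge3000\,\tau^{1/4}$, with maximal monotone operators whose resolvents are linear;*

(iv) *$N\ge m\ge3$ and $b\ge3000\,\tau^{1/2}$, with normal cones of one half-space and $m-1$ linear subspaces;*

(v) *$N\ge m\ge2$ and $b\ge50000\,\tau$, with normal cones of linear subspaces.*

*Proof.* Put

$$T=J_m\cdots J_1,\qquad\widehat T=J_m\cdots J_2\big((1-b)I+bJ_1\big),\qquad\Phi=T^N\widehat T.$$

All resolvents below are positively homogeneous, so

$$x_{jM}=\Big(\prod_{n<jM}(1-\alpha_n)\Big)\Phi^jx_0.$$

The product is $e^{-o(j)}$. It is therefore enough to make $\|\Phi^jx_0\|$ grow exponentially.

*Case 1: condition* (i). Let $H=\mathbb C$ and $A_1x=\mathrm itx$, with $t>0$. A step with parameter $\beta$ multiplies $|x|^2$ by $1+\beta(\beta-2)s$, where $s=t^2/(1+t^2)$. Thus $\Phi$ multiplies it by $(1-s)^N(1+b(b-2)s)$, which exceeds $1$ for small $t$.

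*Case 2: condition* (ii). Let $R$ be the cyclic shift of the standard basis $e_0,\dots,e_N$ of $E=\mathbb C^M$. Apply Lemma 2.3 with $\xi=\pi$ and $q=m-1$. In $H=F$, take $C_1=\{x:(x,e_0)=0\}$ and $C_{l+1}=F_l$. Then $\Phi e_0=(1-b)\rho^Me_0$. Since $\tan(\pi/q)\le3\sqrt3/q$ and $M/q\le8\tau/3$, we have $\rho^{-M}\le e^{44\tau}<b-1$.

*Preparation for the other cases.* Given an integer $1\le K\le M$, let $E=\mathbb C^{2K-1}$, with coordinates indexed by $|j|<K$. Define

$$\xi_j=\frac{2\pi j}M,\qquad\xi=\xi_{K-1},\qquad R=\operatorname{diag}(e^{\mathrm i\xi_j}),\qquad h=\Big(\frac{\sqrt{K-|j|}}K\Big)_j.$$

Then $\|h\|=1$ and $R^M=I$. The numbers $(R^nh,h)$ are values of the normalized Fejér kernel:

$$g_n:=(R^nh,h)=\Big|\frac1K\sum_{l=0}^{K-1}e^{2\pi\mathrm iln/M}\Big|^2\ge0,\qquad\sum_{n=0}^{M-1}g_n=\frac MK.\tag{9}$$

In each construction, $E\subset H$ is invariant under $T$ and $\widehat T$. The resolvents commute with multiplication by the elements of a group $\Lambda$ of scalars. This group is $\mathbb C\setminus\{0\}$ in (iii), $(0,\infty)$ in (iv), and $\mathbb R\setminus\{0\}$ in (v). We shall verify two properties.

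(P1) $\sum_{n=0}^{M-1}\|TR^nh-R^{n+1}h\|\le1/4$.

(P2) For each $x\in E$ with $\|x-h\|\le1/2$, there is $t\in\Lambda$ with $|t|\ge6$ and $\|\widehat Tx-tTh\|\le\|x\|$.

These properties suffice. As $T$ is nonexpansive, (P1) gives $\|T^Mh-h\|\le1/4$. For $x$ and $t$ as in (P2), we get

$$\|\Phi x-th\|\le\|\widehat Tx-tTh\|+|t|\,\|T^Mh-h\|\le\frac32+\frac{|t|}4\le\frac{|t|}2.$$

So $t^{-1}\Phi x$ again lies in $E$, within $1/2$ of $h$. By induction and homogeneity, $\|\Phi^jh\|\ge6^j/2$.

*Case 3: condition* (iii). Let $H=E$ and choose

$$K=\Big\lceil\frac{\sqrt{M(m-1)}}{16}\Big\rceil,\qquad\eta=\frac1{40}\sqrt{\frac KM}.$$

Then $M/K\le32\sqrt\tau$, and hence $b\eta\ge12$. Define unitary operators

$$Wx=x+(e^{2\mathrm i\eta}-1)(x,h)h,\qquad U=\operatorname{diag}\big(e^{2\mathrm i\xi_j/(m-1)}\big),$$

and put

$$J_1=\frac{I+W}2,\qquad J_2=\frac{I+UW^{-1}}2,\qquad G=\frac{I+U}2,\qquad J_i=G\ \ (3\le i\le m).$$

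These mappings are firmly nonexpansive, so they are resolvents of maximal monotone operators.

The identity

$$4(J_2J_1-G)=(W+W^{-1}-2I)+(U-I)(W^{-1}-I)$$

and the bound $\|U-I\|\le2\xi$ give

$$\|Tx-G^{m-1}x\|\le(\eta^2+\eta\xi)\,|(x,h)|.$$

The diagonal entries of $G^{m-1}$ are $e^{\mathrm i\xi_j}\cos^{m-1}(\xi_j/(m-1))$, so $\|G^{m-1}-R\|\le\xi^2/(2(m-1))$. By (9), the sum in (P1) is at most

$$\frac{M\xi^2}{2(m-1)}+\frac MK(\eta^2+\eta\xi)\le\frac{2\pi^2}{256}+\frac1{1600}+\frac{2\pi}{40}<\frac14.$$

Next, $J_1h=e^{\mathrm i\eta}\cos\eta\;h$, and therefore

$$(1-b)x+bJ_1x=x+tJ_1h,\qquad t=\mathrm i\,b\tan\eta\,(x,h).$$

Hence $\|\widehat Tx-tTh\|\le\|x\|$. If $\|x-h\|\le1/2$, then $|t|\ge b\eta/2\ge6$. This proves (P2).

*Case 4: conditions* (iv) *and* (v). Choose

$$K=\Big\lceil\frac m{200}\Big\rceil,\qquad\eta=\frac13\sqrt{\frac KM},\qquad\text{so that}\quad\frac1{60\sqrt\tau}\le\eta\le\frac13.$$

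If $m\le200$, then $R=I$, and we put $\rho=1$, $F=E$ and $C_i=E$ for $3\le i\le m$. If $m>200$, we apply Lemma 2.3 with $q=m-3$ and put $C_3=E$ and $C_{l+3}=F_l$. In this case $\tan(\pi/q)\le4/m$. So, for every $m$,

$$M(1-\rho)\le4M\xi/m\le\pi/25.$$

Let $H=F\oplus\mathbb Rs$, where $s$ is a unit vector orthogonal to $F$. Put $a=\sin\eta\;h-\cos\eta\;s$ and

$$C_1=\{x:\langle x,a\rangle=0\},\qquad C_2=\begin{cases}\{x:\langle x,s\rangle\le\langle x,h\rangle\}&\text{in (iv)},\\E&\text{in (v)}.\end{cases}$$

Let $x\in E$ and suppose that $g=\langle x,h\rangle\ge0$. Then

$$P_{C_1}x=x-g\sin^2\eta\;h+g\sin\eta\cos\eta\;s.$$

This point lies in the half-space of (iv), because $\sin\eta\le\cos\eta$. So, in both constructions,

$$Tx=\rho R(x-g\sin^2\eta\;h),\qquad\text{and in particular}\quad Th=\rho\cos^2\eta\;Rh.$$

By (9), the sum in (P1) is at most $M(1-\rho)+\eta^2M/K\le\pi/25+1/9<1/4$.

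To verify (P2), let $\|x-h\|\le1/2$, so that $g\ge1/2$. The mapping $G=P_{C_m}\cdots P_{C_2}$ is nonexpansive and positively homogeneous, and $\widehat Tx=G(x-bg\sin\eta\;a)$. Thus

$$\|\widehat Tx-bg\sin\eta\;G(-a)\|\le\|x\|.$$

In (iv), we have $P_{C_2}(-a)=\frac12(\cos\eta-\sin\eta)(h+s)$, so $G(-a)=\frac12(\cos\eta-\sin\eta)\rho Rh$. Then (P2) holds with

$$t=\tfrac12bg\tan\eta\,(1-\tan\eta)\ge b\eta/8\ge6.$$

In (v), we have $G(-a)=-\rho\sin\eta\;Rh$. Then (P2) holds with $t=-bg\tan^2\eta$, since $|t|\ge b\eta^2/2\ge6$. □

Case 4 explains the difference between convex and affine sets. The long step creates a displacement of order $b\eta$, almost orthogonal to $E$. The projection onto $E$ retains only a part of order $b\eta^2$, whereas the half-space turns a fixed fraction of the displacement into the direction of $h$.

**Theorem 3.3.** *For every $N\ge1$, we have $B_{\rm mon}(1,N)=1+\sqrt{N+1}$. Moreover, there are absolute constants $c_1,c_2>0$ such that*

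$$c_1\min\Big\{\frac Nm,\Big(\frac Nm\Big)^p\Big\}\le B(m,N)-2\le c_2\min\Big\{\frac Nm,\Big(\frac Nm\Big)^p\Big\}$$

*for all $N\ge1$ in each of the following cases:*

(i) *$B=B_{\rm mon}$, $m\ge2$ and $p=1/4$;*

(ii) *$B=B_{\rm cvx}$, $m\ge3$ and $p=1/2$;*

(iii) *$B=B_{\rm cvx}$, $m=2$ and $p=1$;*

(iv) *$B=B_{\rm aff}$, $m\ge2$ and $p=1$.*

*Proof.* The first assertion follows from part (i) of Theorems 3.1 and 3.2.

For $b\ge2$ and $y>0$, the inequality $b(b-2)<y$ is equivalent to $b-2<\sqrt{1+y}-1$, and $\sqrt{1+y}-1\ge\frac13\min\{y,\sqrt y\}$. So Theorem 3.1(ii) and (iii) give the lower bounds in (i) and (ii), and also those in (iii) and (iv) for $\tau\le576$. For $\tau>576$, use Theorem 3.1(iv) and (v).

For the upper bounds, note that $B_{\rm mon}\le B_{\rm cvx}\le B_{\rm aff}$ and that all three are nondecreasing in $N$. If $\tau\ge1$, apply Theorem 3.2(iii)–(v). If $\tau\le1/44$, then $m\ge44$, and Theorem 3.2(ii) gives $B-2\le e^{44\tau}-1\le88\tau$. In the remaining range, $B(m,N)\le B_{\rm aff}(m,m)\le50000$. □

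**Remark 3.4.** The restriction on the resolvent parameters in (C3) cannot be dropped. In Case 1 of Theorem 3.2, use $r=1/t$ at the long steps and $r=1$ elsewhere. One period then multiplies $|x|^2$ by $(1+t^2)^{-N}(1+b(b-2)/2)$. For any $b>2$ and any $N$, this exceeds $1$ when $t$ is small.

**Remark 3.5.** Theorem 3.3 also holds for the classical method without an anchor ($\alpha_n\equiv0$), with weak convergence to a point of $S$ as the conclusion. Theorem 3.2 already covers this case. In Lemma 2.4, one now has $\|z_{j+1}-z\|^2\le\|z_j-z\|^2-\theta\Delta_j$ for every $z\in S$. So $\{z_j\}$ is Fejér monotone, $\Delta_j\to0$, and all weak cluster points lie in $S$. Weak convergence follows from [3, Theorem 5.5].

## 4. Application and numerical example

Consider the feasibility problem in which only the projection onto $C_1$ is relaxed. For two sets and no anchor, (1) is the projected gradient method for $\frac12\operatorname{dist}(\cdot,C_1)^2$ on $C_2$. It is accelerated by the silver schedules [1, 4], whose mean step tends to infinity with their length. We show that a third set rules out large means, however the steps are arranged.

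**Theorem 4.1.** *Let $m\ge3$ and $\beta_{i,n}=1$ for $i\ge2$. Let $\{\beta_{1,n}\}$ be a bounded sequence of positive numbers with*

$$\mu:=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\beta_{1,k}>2+\frac2{m-2}.$$

*Then there are closed convex cones $C_1,\dots,C_m\subset\mathbb R^2$ and $x_0\in\mathbb R^2$ such that the sequence defined by* (1)*, with the projections $P_{C_i}$ as resolvents and $u=0$, is unbounded for every $\{\alpha_n\}\subset[0,1)$ with $\alpha_n\to0$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, put $d=\mu/(m-1)$ and $x_0=1$, and let $\eta>0$ be small. Let $C_1$ be the ray with argument $\eta$. For $i\ge2$, let $C_i$ be the sector with arguments in $[0,(m-i)d\eta]$. In particular, $C_m=[0,\infty)$.

A first step with parameter $\beta$ maps $1$ to a point with squared modulus $1+\beta(\beta-2)\sin^2\eta$ and argument $\eta\beta+O(\eta^3)$. A later projection that lowers the argument by $\phi$ multiplies the modulus by $\cos\phi$. Starting from the argument $\eta\beta$, these decrements are $\eta(\beta-ld)$ once and $\eta d$ exactly $l$ times, where $l=\min\{\lfloor\beta/d\rfloor,m-2\}$. They depend Lipschitz continuously on the starting argument.

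So a cycle acts on $C_m$ as multiplication by a number $\lambda(\beta)>0$ with

$$2\log\lambda(\beta)=\eta^2f(\beta)+O(\eta^4),\qquad f(\beta)=\beta(\beta-2)-(\beta-ld)^2-ld^2,$$

uniformly for bounded $\beta$. The function $f$ is continuous and piecewise linear, with increasing slopes $2ld-2$. Hence it is convex. By assumption,

$$f(\mu)=\mu(\mu-2)-\frac{\mu^2}{m-1}>0.$$

Jensen's inequality and $\alpha_n\to0$ now give $\limsup\frac2n\log|x_n|\ge\eta^2f(\mu)-O(\eta^4)$. This is positive for small $\eta$. □

In particular, the periodic repetition of any sufficiently long silver schedule diverges for some three cones in the plane.

As an illustration, take the schedule (8) with $b=20$ and $N=21$. By Theorem 3.1(v), under (C1) it gives convergence for every pair of intersecting closed convex sets. In $\mathbb R^2$, let

$$C_1=\{(x,y):x=7y\},\qquad C_2=\{(x,y):y\le x\},\qquad C_3=\{(x,y):y=0\}.$$

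The constraint $C_2$ is redundant, since $C_1\cap C_3=\{0\}\subset C_2$.

A relaxed projection onto $C_1$ maps $(1,0)$ to $(1-\beta/50,\,7\beta/50)$. So an unrelaxed cycle multiplies $(1,0)$ by $0.98$, whether or not $C_2$ is used. A cycle with a long step multiplies it by $0.6$ without $C_2$, and by $1.7$ with $C_2$. For $u=0$, $x_0=(1,0)$ and $\alpha_n=1/(n+2)$, we obtain

$$\|x_{22j}\|=\frac{\lambda^j}{22j+1},$$

where $\lambda=0.6\cdot0.98^{21}\approx0.393$ for two sets and $\lambda=1.7\cdot0.98^{21}\approx1.112$ for three.

Table 1: Values of $\|x_n\|$ given by this formula

| $n$ | sets $C_1,C_3$ | sets $C_1,C_2,C_3$ |
|---|---|---|
| 22 | $1.7\times10^{-2}$ | $4.8\times10^{-2}$ |
| 220 | $3.9\times10^{-7}$ | $1.3\times10^{-2}$ |
| 2200 | $1.1\times10^{-44}$ | $1.9\times10^{1}$ |
| 4400 | $1.4\times10^{-85}$ | $3.9\times10^{5}$ |

## 5. Conclusions

The bound $2$ in the Hilbert space results of [10] can be exceeded by steps satisfying (C3). For large $b$, the number of unrelaxed cycles needed between steps of size $b$ is of order $mb^4$ for $m\ge2$ monotone operators, $mb^2$ for $m\ge3$ convex sets, and $mb$ for $m\geq2$ affine subspaces or two convex sets. For a fixed spacing, $2$ is the best bound valid for every $m$. We have not tried to optimize the absolute constants, and we do not claim that the bound in Theorem 4.1 is sharp.
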